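# Causally Misaligned Curriculum Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Curriculum learning aims to overcome the curse of dimensionality by training an agent in edited versions of a target task. Li, Zhang and Bareinboim (2024) showed that under unobserved confounding an edit may change the optimal decision rules, and they gave a graphical criterion for *aligned* edits. We ask when edits can reduce the number of episodes from exponential to polynomial. We define the *edit width* $w$ of a causal diagram, which is computable in linear time. Every task with $n$ variables of at most $d$ values can be solved to accuracy $\varepsilon$ from $\tilde O(n^4d^{4w}/\varepsilon^2)$ episodes in source tasks. The task may be confounded, partially observed and insoluble, and for bounded $w$ the diagram need not be known. Conversely, for large enough $d$, every curriculum needs $d^{\Omega(w)}/\varepsilon^2$ episodes on every *actuated* diagram, a class that includes the usual dynamic Bayesian networks. On actuated diagrams of bounded degree with a terminal reward, training only aligned actions is at most polynomially better than using no curriculum. On these diagrams, every superpolynomial gain in worst-case sample complexity comes from misalignment.

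## 1 Introduction

A mechanic who cannot see inside an engine can still learn how it works, by forcing one part at a time into a known state. The engine never runs that way on the road, yet the experiment is useful. Curriculum learning gives a reinforcement learning agent a similar power. A designer edits the target task, for instance by moving the start toward the goal (Florensa et al., 2017), and the agent trains in the resulting source tasks (Narvekar et al., 2020). Li et al. (2024) described such edits with structural causal models. They showed that editing a confounded variable can teach the wrong behavior, and they built curricula that avoid such edits. App. B discusses further related work.

Alignment addresses whether an edit is safe. It leaves open whether the edit is useful. Consider Sokoban played in the dark. The agent pushes an unseen box along a corridor with two lanes, and then opens the gate of one lane. A single wrong push randomizes the lane, so finding the right pushes takes exponentially many attempts. A designer who can place the box finds them quickly, working back from the gate. However, a placement in the wrong lane teaches the agent to open the wrong gate, and the alignment criterion rejects every placement. If unobserved gusts act on the box at overlapping times, placements stop helping altogether.

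This game suggests three lessons. (1) Writing a hidden variable can substitute for observing it. (2) Confounding can defeat this substitution, even when each confounder touches only two variables. (3) The useful edits may be the misaligned ones.

We turn these lessons into theorems. (1) We introduce the edit width and give a curriculum whose sample complexity is exponential only in this width, on all diagrams (Thm. 1). (2) We prove a lower bound against all curricula, which matches up to a constant factor in the exponent on each actuated diagram (Thm. 2). (3) We show that aligned training has the same threshold for polynomial learning as training in the target alone (Thm. 3, Corol. 1). (4) We show that edits of observed variables, which give no superpolynomial gain alone, can be indispensable alongside edits of hidden ones (Thm. 4).

### 1.1 Preliminaries

We use structural causal models (SCMs; Pearl, 2009). There are $n$ endogenous variables in a known temporal order, each with a known domain of size at most $d$. They are divided into *actions* $\mathbf X$, which the agent sets, and *state variables* $\mathbf Z$, which include the reward signals. Each state variable is given by $Z\leftarrow f_Z(\mathbf{PA}_Z,\mathbf U_Z)$, where the parents $\mathbf{PA}_Z$ precede $Z$. The exogenous variables are mutually independent and have arbitrary domains.

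The diagram of an SCM has an arrow into $Z$ from each parent. It has an edge $Z\leftrightarrow Z'$ when the two share an exogenous variable. An SCM is *compatible* with $\mathcal G$ if its diagram is a subgraph of $\mathcal G$. The components formed by the bidirected edges are the *c-components*.

A set $\mathbf O\subseteq\mathbf Z$ is *observed*, and the other state variables are *hidden*. We assume that every hidden variable has a child, since otherwise it can be deleted. The notation $\tilde O$ hides factors polynomial in $w$ and in $\log(nd/\varepsilon\delta)$.

## 2 Challenges of Hidden States

We first specify the tasks and what a designer may do to them.

**Definition 1 (Target Task).** A target task is a triple $\langle\mathcal M,\Pi,\mathcal R\rangle$. The SCM $\mathcal M$ is unknown. The policy space $\Pi$ consists of all sequences of decision rules $\pi_i(X_i\mid\mathbf S_i)$, where $\mathbf S_i\subseteq\mathbf O\cup\mathbf X$ is a given set of variables preceding $X_i$. The reward $\mathcal R\in[0,1]$ is a known function of $\mathbf O\cup\mathbf X$. We write $J_{\mathcal M}(\pi)$ for its expectation under $\pi$.

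**Definition 2 (Source Task).** Fix a set of *writable* variables $\mathbf E$ with $\mathbf O\subseteq\mathbf E\subseteq\mathbf Z$. In an episode, fresh exogenous values are drawn and the variables are generated in order. A source task overwrites the variables in a set $\Delta\subseteq\mathbf E$. A written value may depend on private randomness and on earlier observations, actions and written values.

Thus the designer never sees a hidden value that it did not write. Any variable that an edit can read should be counted in $\mathbf O$.

A *learner* chooses source tasks and actions adaptively, and finally returns a policy. Let $N(\mathcal G,\mathbf E)$ be the least number of episodes with which, for all domains, $\Pi$ and $\mathcal R$, some learner returns an $\varepsilon$-optimal policy with probability at least $2/3$ in every SCM compatible with $\mathcal G$.

**Example 1 (Sokoban in the Dark).** The hidden lanes $L_1,\dots,L_H$ and all actions are binary. There is an unknown starting lane $L_0$, which is a constant, and an unknown key $a\in\{0,1\}^H$. If $X_t=a_t$, then $L_t=L_{t-1}$. Otherwise $L_t$ is a fair coin. The only observation is the reward $Y=\mathbb 1\{X_{H+1}=L_H\}$.

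In the target, every sequence of pushes other than $a$ makes $Y$ a fair coin, so learning takes $2^{\Omega(H)}$ episodes. Now suppose that $a_{t+2},\dots,a_H$ are known, and write $L_t\leftarrow1$. Trying both values of $X_{t+1}$ reveals $a_{t+1}$. Hence $O(H\log H)$ episodes suffice in total. These sources are misaligned when $L_0=0$: their optimal policies open gate 1, while the target requires gate 0. ∎

**Example 2 (Overlapping Gusts).** Let $H\ge4$ be even. For $1\le i<H/2$, add a fair exogenous bit $U_i$, modulo 2, to both $L_{2i-1}$ and $L_{2i+2}$. In the target each gust cancels itself, so no policy changes its value.

Suppose that the last lane written is $L_t$. If $t<H$, some gust satisfies $2i-1\le t<2i+2$. This gust no longer cancels, so $Y$ is a fair coin. If $t=H$, the pushes have no effect. In both cases the episode reveals nothing about the key. Yet every lane is writable and every c-component has at most two members. ∎

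### 2.1 Edit Blocks and Edit Width

The following definition separates the two examples.

**Definition 3 (Edit Block).** Form a directed graph on $\mathbf Z$ with an arc $Z\Rightarrow Z'$ whenever

1. $Z\leftrightarrow Z'$, or
2. $Z$ is a hidden parent of $Z'$, or
3. $Z'$ is a non-writable parent of $Z$.

Its strongly connected components are the *blocks*. For a block $B$, let $\mathrm{In}(B)=pa(B)\setminus B$, which may contain actions, and let $\mathrm{Out}(B)=B\cap\mathbf E$. The pair $(\mathrm{In}(B),\mathrm{Out}(B))$ is the *signature* of $B$. The *edit width* is
$$w(\mathcal G,\mathbf E)=\max_B\big(|\mathrm{In}(B)|+|\mathrm{Out}(B)|\big).$$

The width is computable in linear time. Three properties follow from the arcs.

- **(B1)** Distinct blocks use disjoint sets of exogenous variables.
- **(B2)** $\mathrm{In}(B)\subseteq\mathbf E\cup\mathbf X$, because a non-writable variable shares a block with all its children.
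- **(B3)** In a topological order of the blocks, every hidden member of $\mathrm{In}(B)$ lies in an earlier block.

When all variables are observed, the blocks are the c-components. In Example 1, $w(\mathcal G,\mathbf O)=H+2$ and $w(\mathcal G,\mathbf Z)=3$. In Example 2, all lanes form one block, so $w(\mathcal G,\mathbf Z)=2H$. If those lanes were observed, the width would be at most 6.

## 3 Curriculum Learning via Misaligned Source Tasks

Our designer starts from a guess of the whole environment and hands its blocks back to the real environment, one at a time.

Let $v$ be an assignment to $\mathbf E\cup\mathbf X$, and let $Z\in\mathbf E$. Write $F_Z(v,u)$ for the output of $f_Z$ when $\mathbf E\cup\mathbf X$ is held at $v$, the exogenous values are $u$, and the non-writable variables follow their own mechanisms. By (B2), for $Z\in B$ this depends only on the exogenous variables of $B$ and on the members of $\mathrm{In}(B)\cup\mathrm{Out}(B)$ preceding $Z$. The *kernel* of $B$ is
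$$\theta_B(v)=P\big(F_Z(v,\mathbf U)=v_Z\text{ for all }Z\in\mathrm{Out}(B)\big).$$
It is a table with at most $D=d^w$ entries.

A designer who knows the values of $\mathrm{In}(B)$ can *emulate* a block $B$ of any specified SCM. It draws a private copy of the block's exogenous variables and writes $F_Z$ into each $Z\in\mathrm{Out}(B)$.

A *candidate* is a diagram together with a compatible SCM. If $\mathcal G$ is known, we use all candidates with diagram $\mathcal G$. Otherwise we use all candidates of width at most $w$. Let $K$ be the number of signatures that occur. Then $K\le n$ in the first case and $K\le(2n+1)^w$ in the second. Let $\Theta_s$ be the set of kernels of candidate blocks with signature $s$.

**Definition 4 (Hand-Back Curriculum).** Let a candidate $\mathcal M'$ have blocks $B_1,\dots,B_m$, ordered as in (B3), with kernels $\theta'_1,\dots,\theta'_m$. The source task $\mathcal T_k$ emulates $B_1,\dots,B_k$. The hand-back curriculum is $\mathcal T_m,\dots,\mathcal T_0$. If $B_k$ has signature $s$ and $\theta\in\Theta_s$, then $\mathcal T_k[\theta]$ emulates a block with kernel $\theta$ in place of $B_k$.

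These are valid source tasks. By (B2) and (B3), every input of an emulated block is observed, is an action, or is itself written.

**Lemma 1.** *Fix a policy $\pi$, and let $y_k$ be its value in $\mathcal T_k$.*

1. *$y_0=J_{\mathcal M}(\pi)$ and $y_m=J_{\mathcal M'}(\pi)$.*
2. *The value of $\pi$ in $\mathcal T_k[\theta]$ is a linear function $\Phi_k(\theta)$, and $y_k=\Phi_k(\theta'_k)$.*
3. *If the true model has a block with the signature of $B_k$ and kernel $\theta^*$, then $y_{k-1}=\Phi_k(\theta^*)$.*

Each step of the curriculum therefore gives a linear equation for one true kernel. The equation holds however wrong the rest of the candidate is, and we can measure both of its sides. For this reason, estimation errors do not compound across blocks.

To measure $\Phi_k$, choose $\theta_s^1,\dots,\theta_s^D\in\Theta_s$ and coefficients such that
$$\theta=\sum_i c_i(\theta)\,\theta_s^i,\qquad |c_i(\theta)|\le2,\qquad\text{for all }\theta\in\Theta_s.\tag{1}$$
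App. A.1 shows that this is possible. Set $\beta=\varepsilon/8n$ and $p=D+1$. Let $T$ be the least positive integer with $2^T>(1+8pT/\beta^2)^p$, so that $T=O(p\log(p/\beta))$. Finally, set
$$\alpha=\frac{\beta}{\sqrt{2T}},\qquad N_0=\left\lceil\frac{4D+1}{2\alpha^2}\ln\frac{8nKT}{\delta}\right\rceil.$$

> **Algorithm 1: HandBack**
>
> 1. Let $\mathcal V$ be the set of all candidates.
> 2. Repeat for at most $KT$ rounds:
>    - Find $\mathcal M_1,\mathcal M_2\in\mathcal V$ and $\pi\in\Pi$ with $|J_{\mathcal M_1}(\pi)-J_{\mathcal M_2}(\pi)|>\varepsilon/2$. If there are none, go to step 3.
>    - For each of these two candidates and each $k=m,\dots,1$, run the following *test*, where $s$ is the signature of $B_k$.
>      - Play $\pi$ for $N_0$ episodes in each of $\mathcal T_k[\theta_s^1],\dots,\mathcal T_k[\theta_s^D]$ and $\mathcal T_{k-1}$. Let $\hat g_1,\dots,\hat g_D$ and $\hat y$ be the mean rewards.
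>      - Remove from $\mathcal V$ every candidate having a block of signature $s$ whose kernel $\theta$ satisfies $|\langle c(\theta),\hat g\rangle-\hat y|>\alpha$.
> 3. Return an optimal policy of any member of $\mathcal V$, or any policy if $\mathcal V$ is empty.

**Theorem 1 (Sufficiency of Edit Width).** *Let $w(\mathcal G,\mathbf E)\le w$. For every target task compatible with $\mathcal G$, Algorithm 1 returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. It uses*
$$\tilde O\big(n^4d^{4w}/\varepsilon^2\big)$$
*episodes if $\mathcal G$ is known, and $\tilde O\big((2n+1)^wn^3d^{4w}/\varepsilon^2\big)$ episodes if only the bound $w$ is known.*

The theorem assumes no solubility, positivity or faithfulness, and the algorithm records only the reward of each episode. For instance, a finite POMDP with writable latent states has width at most 3, however uninformative its observations are. The second bound addresses a limitation noted by Li et al. (2024), whose method takes the diagram as input.

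### 3.1 Limits of Curriculum Design

We next show that the obstruction in Example 2 appears in every block that many actions can reach.

**Definition 5 (Actuated Diagram).** Let $\kappa(\mathcal G,\mathbf E)$ be the maximum, over blocks $B$, of the number of vertex-disjoint directed paths that start at actions and end at parents of members of $B$. A path may consist of a single action. The diagram is *$r$-actuated* if each state variable can be assigned an action parent so that no action is assigned more than $r$ times.

A dynamic Bayesian network with $r$ state variables per step, each of which may depend on that step's action, is $r$-actuated. Its other arrows and its confounders are unrestricted. Both examples are 1-actuated.

**Theorem 2 (Necessity of Edit Width).** *Suppose that no hidden variable has more than $b\ge1$ children, $d\ge4^{b+1}$ and $\varepsilon\le1/16$. If $\kappa=\kappa(\mathcal G,\mathbf E)\ge1$, then*
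$$N(\mathcal G,\mathbf E)\ge \frac{d^{\kappa/2}}{288\,\varepsilon^2}.$$
*In particular, for every $r$-actuated diagram and every writable set $\mathbf E$, with $w=w(\mathcal G,\mathbf E)$,*
$$\frac{d^{\,w/(2r+2)}}{288\,\varepsilon^2}\;\le\;N(\mathcal G,\mathbf E)\;\le\;\tilde O\!\left(\frac{n^4d^{4w}}{\varepsilon^2}\right).$$

The lower bound holds for each policy space. It also holds if the learner decides during an episode which variables to overwrite, and sees the natural values of the observed variables that it overwrites.

## 4 The Cost of Causal Alignment

Our baseline is learning without edits. The following bound is a version of known results for factored models (Kearns and Koller, 1999; Zhang and Bareinboim, 2020).

**Proposition 1.** *With $w=w(\mathcal G,\mathbf O)$, an $\varepsilon$-optimal policy can be learned with probability at least $1-\delta$ from $\tilde O(n^3d^w/\varepsilon^3)$ episodes in the target alone.*

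Let $\mathcal G_\pi$ be $\mathcal G$ with arrows from $\mathbf S_i$ to each $X_i$. Add edit indicators $\tau$ pointing into the variables of $\Delta$. Following Li et al. (2024, Def. 4), a source is *aligned for $X_i$* if $\{X_i\}\cup\mathbf S_i$ d-separates $\tau$ from the reward signals descending from $X_i$. We call a reward signal $Y$ *terminal* if it descends in $\mathcal G_\pi$ from every other variable.

**Definition 6 (Aligned Learner).** A learner is aligned if, in each source task, it varies only the actions for which that source is aligned. The other actions stay at a default value $0$. All state variables are writable, and the data may be used in any way.

**Theorem 3 (Cost of Alignment).** *Let $\mathcal G$ be $r$-actuated, with at most $b$ parents and $b$ children per state variable. Fix a policy space for which there is a terminal reward $Y$. If $d\ge4^{b+1}$ and $\varepsilon\le1/16$, then in the worst case every aligned learner needs at least*
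$$\frac{d^{\,w(\mathcal G,\mathbf O)/(2r(b+1))}}{288\,\varepsilon^2}$$
*episodes. Suppose, in addition, that every hidden variable has a directed path to $Y$ through hidden variables. Then the same bound holds for every learner whose sources are each aligned for at least one action, with no restriction on the actions it plays.*

By Prop. 1, the cost of learning in the target alone is thus polynomial in $n$ and the cost of the best aligned learner, for fixed $r$ and $b$. Combining the bounds gives the following classification.

**Corollary 1.** *Fix $r$, $b$, $d\ge4^{b+1}$ and $\varepsilon\le1/16$. Consider a family of diagrams and policy spaces as in the first part of Thm. 3, with writable sets $\mathbf E$. Polynomially many episodes suffice*

1. *with some curriculum if and only if $w(\mathcal G,\mathbf E)=O(\log n)$;*
2. *with an aligned learner if and only if $w(\mathcal G,\mathbf O)=O(\log n)$;*
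3. *with no curriculum if and only if $w(\mathcal G,\mathbf O)=O(\log n)$.*

Taking $\mathbf E=\mathbf O$ shows that edits of observed variables alone do not move the threshold. Since Li et al. (2024) found such edits harmful when the variable is confounded, one might forbid them. Our last result shows that this can be very costly.

**Theorem 4 (Editing Observed Variables).** *There are diagrams with $d=4$ and $w(\mathcal G,\mathbf Z)\le5$ on which a learner that may overwrite all hidden variables, but no observed one, needs $2^{\Omega(\sqrt n)}$ episodes to find a $1/4$-optimal policy.*

## 5 Conclusion

On actuated diagrams of bounded degree, the edit width determines when a curriculum can make learning polynomial. Edits help by splitting hidden structure into small blocks, and confounders can prevent the split. Alignment is a natural requirement when decision rules are copied from a source to the target. When sources serve as experiments, requiring it can forfeit an exponential gain.

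## A Proofs of the Theorems

### A.1 Proof of Theorem 1

Consider a policy and a source task with edit set $\Delta$. Let $\sigma(v)$ be the probability that, when fed the values in $v$, they choose the actions and written values in $v$.

Fix their private randomness and the exogenous values $u$. By induction along the temporal order, the episode produces $v$ exactly when their choices agree with $v$ and $F_Z(v,u)=v_Z$ for all $Z\in\mathbf E\setminus\Delta$. Private and exogenous randomness are independent, so
$$P(v)=\sigma(v)\,P\big(F_Z(v,\mathbf U)=v_Z\text{ for all }Z\in\mathbf E\setminus\Delta\big).\tag{2}$$
By (B1), the last probability is a product over the blocks of the true model.

*Proof of Lemma 1.* Let $\rho_k(v)$ be that probability for $\Delta=\mathrm{Out}(B_1)\cup\dots\cup\mathrm{Out}(B_k)$. Let $\pi(v)$ be the product of the decision rules. The emulations use independent randomness, so each contributes its kernel as a factor of $\sigma(v)$. By (2),
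$$\Phi_k(\theta)=\sum_v\mathcal R(v)\,\pi(v)\Big(\prod_{l<k}\theta'_l(v)\Big)\theta(v)\,\rho_k(v).$$
This is linear in $\theta$, and $\mathcal T_k=\mathcal T_k[\theta'_k]$, which proves part 2.

The task $\mathcal T_0$ is the target. Also $\rho_m=1$, so (2) applied to $\mathcal M'$ without edits gives $y_m=J_{\mathcal M'}(\pi)$. This proves part 1.

In part 3, $\mathrm{Out}(B_k)$ is the set of all writable variables of one true block. Thus $\rho_{k-1}=\theta^*\rho_k$ by (B1), and (2) gives $y_{k-1}=\Phi_k(\theta^*)$. ∎

*Existence of (1).* The set $\Theta_s$ is bounded. In its linear span, choose a basis from $\Theta_s$ whose absolute determinant is at least half the supremum over such bases. By Cramer's rule, all coefficients have absolute value at most 2. Pad the list to length $D$ with repeated kernels whose coefficients are zero.

**Lemma 2.** *There are no vectors $c_1,\dots,c_T\in[-2,2]^p$ and $g_1,\dots,g_T\in[0,1]^p$ such that $|\langle c_t,g_t\rangle|>\beta$ for all $t$ and $|\langle c_t,g_l\rangle|\le\alpha$ for all $l<t$.*

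*Proof.* Suppose that they exist. Let $\lambda=\beta^2/8p$ and $\Lambda_t=\lambda I+\sum_{l<t}g_lg_l^\top$. Then
$$c_t^\top\Lambda_tc_t\le4p\lambda+T\alpha^2=\beta^2.$$
Cauchy–Schwarz gives $g_t^\top\Lambda_t^{-1}g_t>1$, so $\det\Lambda_{t+1}>2\det\Lambda_t$. The trace of $\Lambda_{T+1}$ is at most $p(\lambda+T)$, so its determinant is at most $(\lambda+T)^p$. Hence $2^T\le(1+T/\lambda)^p$, contrary to the choice of $T$. ∎

*Proof of Theorem 1.* Call $\langle c(\theta),\hat g\rangle-\hat y$ the *residual* of $\theta$ in a test. Condition on everything before the test, and fix $\theta$. By (1) and Lemma 1, the residual has mean $\Phi_k(\theta)-y_{k-1}$. By Hoeffding's inequality, it deviates from this mean by more than $\alpha$ with probability at most
$$2\exp\big(-2N_0\alpha^2/(4D+1)\big)\le\frac{\delta}{4nKT}.$$
Apply this to the tested candidate's kernel $\theta'_k$, and to the true kernel of the same signature if there is one. There are at most $2nKT$ tests. With probability at least $1-\delta$, all these deviations are at most $\alpha$. Assume this event.

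By Lemma 1(3), true kernels have residuals of mean zero. So the true model is never removed.

In each completed round, one of the two candidates satisfies $|J_{\mathcal M'}(\pi)-J_{\mathcal M}(\pi)|>\varepsilon/4$. By Lemma 1(1), some $k$ has $|y_k-y_{k-1}|>\varepsilon/4n=2\beta$. In that test, the residual of $\theta'_k$ has absolute value greater than $2\beta-\alpha\ge\beta$. Charge the round to the signature of $B_k$, and record the vectors $(c(\theta'_k),-1)$ and $(\hat g,\hat y)$.

The candidate belonged to $\mathcal V$ at the start of the round. Hence $\theta'_k$ had absolute residual at most $\alpha$ in every test of that signature from earlier rounds. By Lemma 2, no signature is charged $T$ times.

The loop therefore ends because no disagreement remains. Every survivor then predicts all policy values within $\varepsilon/2$ of the truth, so its optimal policy is $\varepsilon$-optimal. The number of episodes is at most
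$$2nKT(D+1)N_0=\tilde O(Kn^3D^4/\varepsilon^2).$$
The two bounds on $K$ give the theorem. ∎

### A.2 Proof of Theorem 2

**Construction.** Fix a block $B$ and $\kappa$ paths as in Def. 5. Let path $i$ end at $P_i$, and choose a child $W_i\in B$ of $P_i$. The $W_i$ need not be distinct. Put $q=\lfloor d/2^b\rfloor-1$. Since $d\ge4^{b+1}$, we have $q\ge2\sqrt d-2\ge\sqrt d\ge4$.

Let the *core* $C$ be the smallest set that contains $B$ and all children of its own hidden members. We define an SCM $\mathcal M_a$ for each key $a\in\{1,\dots,q\}^\kappa$.

Every variable holds a *symbol* in $\{0,\dots,q\}$. The symbol of an action is its value. A state variable on one of the paths copies its predecessor's symbol. All other symbols are $0$.

Core variables also hold *bits*. An observed core variable holds one bit. A hidden core variable holds one bit addressed to each child. Thus all domains have size at most $(q+1)2^b\le d$.

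Put an independent fair exogenous bit, called a *pad*, on each bidirected edge inside $B$. The *inputs* of $Z\in C$ are the pads on its edges and the bits addressed to it. Let $\chi_Z$ be $+1$ if its inputs and its own bits have even sum, and $-1$ otherwise. Given its parents and pads, $Z$ draws its $k_Z\ge1$ bits from the distribution
$$2^{-k_Z}(1+\eta_Z\chi_Z),\qquad\text{where}\quad \eta_Z=\gamma^{\mathbb 1\{Z=W_1\}}\prod_{i:\,W_i=Z}\mathbb 1\{P_i\text{ has symbol }a_i\}$$
and $\gamma=8\varepsilon\le1/2$. These SCMs are compatible with $\mathcal G$. The null model $\mathcal M_\emptyset$ is the same, except that $\eta_{W_i}=0$ for every $i$.

Let $o$ be the vector of bits output by the mechanisms of the observed core variables. We reveal these bits even when their variables are overwritten. No mechanism reads them. Let $\chi(o)$ be $+1$ if their sum is even and $-1$ otherwise. The reward is $(1+\chi)/2$.

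An episode *hits* $a$ if no hidden core variable is overwritten and each $P_i$ has symbol $a_i$. Symbols are determined by the actions and written values, in the same way in all these models. An episode hits at most one key.

**Lemma 3.** *Fix the actions, the overwritten variables and their values. If no member of $B\setminus\mathbf E$ is overwritten, then*
$$P_a(o)=P_\emptyset(o)\,\big(1+\gamma\,\mathbb 1\{\text{hit }a\}\,\chi(o)\big).\tag{3}$$
*If no hidden core variable is overwritten, then $P_\emptyset(o)$ is uniform.*

*Proof.* Let $A$ be the core without its overwritten hidden variables. With respect to the uniform distribution, the pads and the bits of $A$ have joint density
$$\prod_{Z\in A}(1+\eta_Z\chi_Z)=\sum_{\Gamma\subseteq A}\ \prod_{Z\in\Gamma}\eta_Z\chi_Z.$$
Average over the pads and the hidden bits of $A$. The term of $\Gamma$ vanishes unless each of these bits occurs in it an even number of times. This requires two conditions:

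- (a) each bidirected edge inside $B$ has both ends or neither end in $\Gamma$;
- (b) for every hidden $Z\in A$ and every child $Z'$ of $Z$, both or neither belong to $\Gamma$.

Under these conditions, $\Gamma\cap B$ is closed under the arcs of Def. 3 inside $B$. For arcs of the first kind, use (a). For the second kind, use (b) and $\Gamma\subseteq A$. For the third kind, a non-writable parent in $B$ is hidden and lies in $A$, so (b) applies. Since $B$ is strongly connected, $\Gamma$ either contains $B$ or is disjoint from it.

The terms disjoint from $B$ are the same in all models, and their sum is the density of $P_\emptyset$.

If $\Gamma\supseteq B$, then (b) forces $\Gamma=C$. This is possible only if no hidden core variable is overwritten. In that case, each pad and hidden bit occurs twice in the term, and each observed bit occurs once. The term equals $\gamma\,\mathbb 1\{\text{hit }a\}\chi(o)$.

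Finally, suppose that $A=C$. Every core variable is reached from $B$ along arrows leaving hidden core variables. Applying (b) backward along these arrows shows that a surviving $\Gamma$ disjoint from $B$ is empty. So $P_\emptyset$ is uniform, and (3) follows. ∎

**Adaptive learners.** Fix the learner's randomness and its earlier episodes. By induction in time, a transcript occurs exactly when two conditions hold. Its choices are those that the learner prescribes, and imposing those choices in advance yields its observations. The first condition does not involve the model. Hence the likelihood ratio of an adaptive episode is also the ratio in (3).

This ratio has mean 1 under $\mathcal M_\emptyset$, so $\chi$ is a fair sign conditional on hitting $a$. The conditional divergence of the episode is therefore
$$-\tfrac12\ln(1-\gamma^2)\,P_\emptyset(\text{hit }a)\le\gamma^2P_\emptyset(\text{hit }a).$$
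Let $\mathbb P_a$ be the law of a whole run of $N$ episodes. Each episode hits at most one key, so the chain rule gives
$$\sum_a\mathrm{KL}(\mathbb P_\emptyset\,\|\,\mathbb P_a)\le\gamma^2N.\tag{4}$$

**Near-optimal policies identify the key.** Let $h_a(\pi)$ be the probability that $\pi$ hits $a$ in the unedited null model. There $o$ is uniform under every policy, by Lemma 3 and the argument above. Thus
$$J_{\mathcal M_a}(\pi)=\tfrac12+\tfrac\gamma2\,h_a(\pi).$$
The constant policy that plays $a_i$ at the start of path $i$ belongs to every policy space and has $h_a=1$. An $\varepsilon$-optimal policy must therefore have $h_a\ge3/4$. Since $\sum_ah_a(\pi)\le1$, no policy is $\varepsilon$-optimal for two keys.

Put $Q=q^\kappa\ge4$, and average the success probability over the keys. Pinsker's inequality, Jensen's inequality and (4) give
$$\frac23\le\frac1Q+\sqrt{\frac{\gamma^2N}{2Q}}.$$
Hence $N\ge2Q/(9\gamma^2)\ge d^{\kappa/2}/(288\varepsilon^2)$.

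**Actuated diagrams.** Let $B$ attain the width. Split $\mathrm{In}(B)$ into its actions $I_X$ and its state variables $I_Z$. Single-action paths show that $\kappa\ge|I_X|$.

At least $(|B|+|I_Z|)/r$ distinct actions are assigned to members of $B\cup I_Z$. For each such action $X$, pick one such member $Z$. Use the path consisting of $X$ if $Z\in B$, and the path $X\to Z$ otherwise. These paths are disjoint, so $r\kappa\ge|B|+|I_Z|$. Adding the two bounds gives $w\le(r+1)\kappa$. The upper bound is Thm. 1. ∎

*Remark.* Suppose that every other state variable has a directed path in $\mathcal G$ to one observed variable $Y$. Then the reward can be made a function of $Y$ alone, provided that $d\ge4^{b+2}$. Give each state variable an extra bit, and use these bits to sum $o$ along a spanning tree directed toward $Y$. The extra bits are functions of $o$ and the written values, so they reveal nothing more.

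### A.3 Proof of Proposition 1

Take $\mathbf E=\mathbf O$. For an observed variable $Z$ in block $B$, let $h$ denote the values of the members of $\mathrm{In}(B)\cup\mathrm{Out}(B)$ preceding $Z$. Apply (2) without edits to the variables up to $Z$, and divide by the same identity for the variables before $Z$. The policy and the other blocks cancel. So the law of $Z$ given the observed past is a distribution $p_Z(\cdot\mid h)$ that does not depend on the policy. There are at most $nd^{w-1}$ pairs $(Z,h)$.

Call a pair *known* after $L$ visits, and estimate its distribution from those visits. For a suitable $L=\tilde O(n^2d/\varepsilon^2)$, all these estimates have total variation error at most $\varepsilon/10n$, with probability at least $1-\delta/2$. Use arbitrary distributions at unknown pairs. Under any policy, the true and estimated processes can then be coupled to agree until they reach an unknown pair, except with probability $\varepsilon/10$.

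While some policy in $\Pi$ reaches an unknown pair with estimated probability at least $\varepsilon/5$, play it. Its true probability of doing so is at least $\varepsilon/10$. At most $nd^{w-1}L$ episodes can reach an unknown pair. By a Chernoff bound, the loop ends within $\tilde O(n^3d^w/\varepsilon^3)$ episodes, except with probability $\delta/2$. At that point every policy value is estimated within $3\varepsilon/10$, so an optimal policy of the estimated process is $\varepsilon$-optimal. ∎

### A.4 Proof of Theorem 3 and Corollary 1

**Lemma 4.** *Let $Y$ be a terminal reward, and let $B$ be a block for $\mathbf E=\mathbf O$. A source that overwrites a hidden variable $Z\in B$ is not aligned for any action $X_i$ with a child in $B$.*

*Proof.* Let $A$ consist of $\{X_i\}\cup\mathbf S_i$ and its ancestors in $\mathcal G_\pi$. Let $W\in B$ be a child of $X_i$, so that $W\notin A$.

By Def. 3, there is a path in $B$ from $Z$ to $W$ on which each edge is bidirected or is an arrow leaving a hidden variable. Every observed interior vertex of this path is a collider. Start with $\tau\to Z$ and follow the path to its first vertex $V\notin A$. Then follow a directed path from $V$ to $Y$. No descendant of $V$ lies in $A$, so the result is a simple path.

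Every collider before $V$ lies in $A$. Every non-collider between $\tau$ and $V$ is hidden, and so is not conditioned on. From $V$ onward there are no colliders and no conditioned variables. The path is therefore open given $\{X_i\}\cup\mathbf S_i$, and $Y$ descends from $X_i$. ∎

*Proof of Theorem 3.* Let $B$ attain $w(\mathcal G,\mathbf O)$. The bound on parents gives $w(\mathcal G,\mathbf O)\le(b+1)|B|$. Thus $B$ has at least $|B|/r\ge w(\mathcal G,\mathbf O)/(r(b+1))$ action parents. Use the construction of App. A.2 with $\mathbf E=\mathbf O$, taking these actions as the paths. The variables entering its reward may be counted as additional reward signals. This can only make alignment more restrictive.

If a source overwrites no hidden member of $B$, Lemma 3 gives (3). Otherwise, by Lemma 4, all action parents of $B$ are held at $0$. No coordinate of a key is $0$, so the episode hits no key and has the same law as in $\mathcal M_\emptyset$. Thus (3) holds in every episode, and the rest of App. A.2 gives the bound.

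For the second claim, suppose that a source overwrites a hidden variable $Z$. The directed path $\tau\to Z\to\dots\to Y$ through hidden variables is open given any $\{X_i\}\cup\mathbf S_i$. So the source is aligned for no action. The learner therefore overwrites only observed variables, and Lemma 3 again gives (3) in every episode. ∎

*Proof of Corollary 1.* Part 1 follows from Thm. 2. A learner that makes no edits is aligned. Hence Prop. 1 gives sufficiency in parts 2 and 3, and Thm. 3 gives necessity in both. ∎

### A.5 Proof of Theorem 4

Take binary actions $X_1,\dots,X_t$, a key $a\in\{0,1\}^t$, and a $t\times t$ grid of hidden cells $Z_{ij}$ with arrows pointing down and right. Each cell holds an *alarm* bit and a *tag* bit. Its alarm is the OR of its grid parents' alarms. For $Z_{1j}$, the OR also includes $\mathbb 1\{X_j\ne a_j\}$. Its tag is a fair exogenous bit $U_{ij}$.

After the grid comes a chain of observed flags, one per cell. The flag of $Z_{ij}$ is 1 exactly when the preceding flag, if there is one, is 1 and the tag of $Z_{ij}$ equals $U_{ij}$. The reward $Y$ is 1 exactly when the last flag is 1 and the alarm of $Z_{tt}$ is 0. In the target, $Y=\mathbb 1\{\mathbf X=a\}$.

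Here $n=2t^2+t+1$. When all state variables are writable, each cell forms a block with its flag, and $Y$ is a block by itself. The width is at most 5.

Suppose that an episode overwrites $k$ cells. Call column $j$ *live* if a directed path of unedited cells runs from $Z_{1j}$ to $Z_{tt}$. We claim that if one column is live, then at least $t-k$ are.

Fix such a path $P$ from $Z_{1j}$. From each other top cell $Z_{1j'}$, define a route to $P$:

- If $j'>j$, go down until meeting $P$.
- If $j'<j$, go down to row $1+j-j'$, and then right until meeting $P$.

These routes exist because $P$ visits every row and every column from $j$ onward. Routes of the first kind use different columns, and routes of the second kind are nested. A cell outside $P$ on routes of both kinds would have one cell of $P$ below it in its column and another to its right in its row. This is impossible for a path that moves only down and right. So the routes are disjoint outside $P$. Each column that is not live has an overwritten cell on its own route, which proves the claim.

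Define a null model by replacing every $\mathbb 1\{X_j\ne a_j\}$ with 1. Draw $a$ uniformly, and run the learner in both models with the same randomness. The first episode in which the observations differ must have three properties: all flags are 1, some column is live, and $X_j=a_j$ in every live column.

Nothing in an episode is observed until the grid is complete. So, given its actions and edits, all flags are 1 with probability $2^{-k}$. The null run is independent of $a$. Given that run, the other two properties hold with probability at most $2^{-(t-k)}$, by the claim. Hence the two runs differ within $N$ episodes with probability at most $N2^{-t}$.

A policy is $1/4$-optimal for at most one key. The success probability is therefore at most $(N+1)2^{-t}$, and so $N\ge\frac23\,2^t-1=2^{\Omega(\sqrt n)}$. ∎

## B Detailed Related Work

The framework of source tasks and the alignment criterion are due to Li et al. (2024). They study invariance of decision rules and demonstrate acceleration experimentally, without bounds on sample complexity. Wagenmaker et al. (2024) show in low-rank MDPs that a simulator can help exploration even when its optimal policy does not transfer. Mhammedi et al. (2024) and G. Li (2026) study the power and limits of resets in MDPs with function approximation. Our results concern which variables of a confounded diagram can be written, and they give a lower bound for each diagram.

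When all endogenous variables are observed, polynomial bounds are known for small parent sets (Kearns and Koller, 1999) and for small c-components with few parents (Acharya et al., 2018; Zhang and Bareinboim, 2020). General POMDPs require exponentially many episodes (Krishnamurthy et al., 2016). They become learnable with sufficiently informative observations (Liu et al., 2022), or when latent states are revealed after each episode (Lee et al., 2023). The closest access model to ours is value injection (Angluin et al., 2009), where a learner fixes the wires of a circuit and sees only its output. That work learns Boolean probabilistic circuits of constant fan-in and logarithmic depth in polynomial time. Its gates have independent noise, so every block is a single gate. Example 2 shows that under confounding, neither fan-in nor c-component size governs what writing can achieve.

Several tools come from earlier work. Equation (2) is a form of the c-component factorization of Tian and Pearl (2002). The basis in (1) is a barycentric spanner (Awerbuch and Kleinberg, 2008). Bounding elimination rounds by a volume argument follows Jiang et al. (2017) and Du et al. (2021). The construction in App. A.2 draws on the parity models of Shpitser and Pearl (2006) and on secret sharing in private circuits (Ishai et al., 2003). The flags in App. A.5 adapt the idea of tamper detection (Ishai et al., 2006).

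## C Limitations

The results concern worst-case numbers of episodes. Algorithm 1 is not computationally efficient, and Thm. 3 does not exclude large benefits of aligned curricula for a particular task or training algorithm.

The bounds match, up to a constant factor in the exponent, on actuated diagrams with $d\ge4^{b+1}$. On other diagrams the gap between $\kappa$ and $w$ remains open. Thm. 4 shows that a different parameter is needed when observed variables cannot be overwritten.

The first part of Thm. 3 needs a restriction such as Def. 6. To see this, append to Example 1 an action that observes the old reward, followed by a new reward that depends on both. Placements of the box are aligned for the appended action. They still reveal the earlier pushes, for which they are misaligned.
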